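\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}

\begin{document}

\title{On the Secure Degrees-of-Freedom of Tree-Structured Multiple-Access-Channels with Keyholes and Distributed Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $K$-user Gaussian MIMO Multiple-Access-Channel (MAC) with any number of external eavesdroppers is studied. The gains are real, constant and known to all terminals. The channel to each observer is described by its own tree, with a matrix on every edge and antennas at any of its nodes. This model includes missing and rank-deficient links, keyholes shared by groups of users, and sub-arrays that hear only some of the users. Such channels have measure zero, so results for almost all gains do not cover them. The Secure-Degrees-of-Freedom (S-DoF) region is determined whenever the entries of the edge matrices are algebraically independent. It is a rational polytope that can be computed from the trees. For all other real entries, rational ones included, the polytope is achievable to within $O(1/\ell)$, where $\ell$ measures the size of the simplest integer polynomial relation among the entries. The polytope is an outer bound once $\ell$ exceeds a constant. As a function of the edge matrices, the region is therefore continuous at every algebraically independent point. The total S-DoF is found in closed form for three families of channels.
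\end{abstract}

\section{Introduction}
The wiretap channel of Wyner \cite{Wy} and of Csisz\'ar and K\"orner \cite{CK} was extended to several transmitters by Tekin and Yener \cite{TY}, who introduced cooperative jamming. For the single-antenna Gaussian MAC, the secrecy rates of Gaussian codebooks stay bounded as the power grows. Bagherikaram, Motahari and Khandani \cite{BMK} used real interference alignment \cite{MGMK} to achieve a total S-DoF of $\frac{K-1}{K}$ for almost all gains. They also gave a lower bound for multiple antennas, and a multi-layer scheme for two users with rational gains whose S-DoF is below $\frac12$.

Xie and Ulukus showed that the total S-DoF of the single-antenna channel is $\frac{K(K-1)}{K(K-1)+1}$ for almost all gains \cite{XU1}, and then found the whole region \cite{XU2}. For multiple antennas, Mukherjee and Ulukus \cite{MU} found the total S-DoF of two users that each have as many antennas as the receiver. Nafea and Yener \cite{NY} treated one user and one jammer. These are the closest published results. Eavesdroppers with unknown channels pose a different problem, which is studied in \cite{HKY,MXU}.

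The exact results just quoted hold for almost all channel matrices, and this leaves out two kinds of channels. The first kind has physical structure. A link may have low rank, several users may reach an observer through one keyhole \cite{CFGV}, or some antennas may hear only nearby users. Without secrecy, low-rank links are studied in \cite{KRJ}. The second kind has arithmetic structure, for instance rational gains.

In this work we treat both kinds. For any number of users, antennas and eavesdroppers, and any tree-structured channel with algebraically independent parameters, we determine the S-DoF region. For arbitrary real parameters we bound the loss in terms of their simplest polynomial relation. Unconstrained MIMO channels are the special case in which every tree is a star. In the model of \cite{BMK} with $K=2$, the theorem gives a total S-DoF above $\frac23-\epsilon$ for all gains, rational or not, outside one algebraic hypersurface depending on $\epsilon$.

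Several tools are borrowed. The channel model is a cycle-free realization in the sense of Forney \cite{Fo}. The converse uses Harder--Narasimhan filtrations (see \cite{Ra} for a lattice version), which are close to the critical subspaces of entropic Brascamp--Lieb inequalities \cite{AJN}. The region is expressed through Schofield's general quiver representations \cite{Sc}. The inner code uses nested Reed--Solomon codes, as in secret sharing \cite{MS}, over matched channel states, as in ergodic alignment \cite{NGJV}. It is carried to the real channel by the monomial signals of \cite{CJ,MGMK}. The use of Hochman's theorem \cite{Ho} to replace Diophantine conditions by finitely many polynomial conditions is due to Stotz and B\"olcskei \cite{SB}. The main new steps are the flow constraints along the trees, and Lemma \ref{onto}, which shows that these constraints suffice for secrecy and for decoding.

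Section II describes the model. Section III states the main theorem and gives the coding scheme. Section IV evaluates the total S-DoF in special cases, and Section V concludes. The converse and two lemmas are proved in the Appendix.

\section{Preliminaries}
User $k\in\mathcal K=\{1,\dots,K\}$ has $M_k$ antennas. The intended receiver and $J$ non-colluding eavesdroppers observe
\begin{equation}
\mathbf y=\mathbf H\mathbf x+\mathbf n_0,\qquad \mathbf z_j=\mathbf G_j\mathbf x+\mathbf n_j\quad(1\le j\le J),
\end{equation}
where
\begin{itemize}
\item $\mathbf x=(\mathbf x_1,\dots,\mathbf x_K)$, and $\mathbf x_k\in\mathbb R^{M_k}$ has average power at most $P$;
\item the noise entries are independent standard Gaussians;
\item $\mathbf H$ and $\mathbf G_j$ are fixed real matrices known to all terminals.
\end{itemize}
The messages $W=(W_1,\dots,W_K)$ are independent and uniform. Each user has a stochastic encoder with private randomness. A rate tuple is achievable if there are codes of length $n\to\infty$ whose error probability and leakages $\frac1nI(W;\mathbf z_j^n)$ tend to zero. The secrecy is \emph{strong} if $I(W;\mathbf z_j^n)\to0$. The S-DoF region is the closure of the set of vectors $d$ with
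\begin{equation}\label{sdof}
d_k=\lim_{P\to\infty}\frac{R_k(P)}{\frac12\log P}
\end{equation}
for achievable rates $R_k(P)$. The total S-DoF $\eta$ is the largest value of $\sum_kd_k$ in the region.

\begin{defi}[Tree-Structured Channel]
The receiver has a rooted tree $\cT_0$, and eavesdropper $j$ has a rooted tree $\cT_j$. The leaves of each tree are the $K$ users, and the trees are otherwise disjoint. The other vertices, including the roots, are called \emph{nodes}. Edges point toward the root. We write $e\to v$ if $e$ enters $v$, and $e(v)$ for the edge leaving a node $v$. At a root, every quantity indexed by $e(v)$ is zero. The edge of $\cT_0$ leaving user $k$ is denoted by $e_k$.

Every vertex and edge has an integer width $r\ge0$. User $k$ and the edges leaving it have width $M_k$. Node $v$ has $N_v=r_v-r_{e(v)}\ge0$ antennas. Each edge $e\to v$ carries a real $r_v\times r_e$ matrix $\Gamma_e$. The signals are
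\begin{equation}
\mathbf w_k=\mathbf x_k,\qquad \mathbf w_v=\sum_{e\to v}\Gamma_e\mathbf s_e,
\end{equation}
where $\mathbf s_e$ consists of the last $r_e$ coordinates of the signal at the tail of $e$. The first $N_v$ coordinates of $\mathbf w_v$ form $\mathbf o_v$. The noiseless output of an observer is the list of all $\mathbf o_v$ in its tree.
\end{defi}

A star gives an unconstrained MIMO channel. A node without antennas limits the rank of one link, or the joint rank of a group of links, and width zero removes them. A non-root node with antennas is a sub-array that hears only the users below it. These features may be nested to any depth.

Let $\xi\in\mathbb R^q$ list the entries of all $\Gamma_e$, and let $\cS(\xi)$ be the S-DoF region.

\begin{defi}
The number $\ell(\xi)$ is the least integer $\ell\ge1$ such that $\xi$ is a zero of a nonzero integer polynomial of degree at most $\ell$ with coefficients at most $2^\ell$ in absolute value. If there is no such polynomial, then $\xi$ is \emph{algebraically independent} and $\ell(\xi)=\infty$.
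\end{defi}

Almost every $\xi$ is algebraically independent. We next describe the ways in which signals can be aligned.

\begin{defi}
A \emph{representation} $\Psi$ assigns an $r_v\times r_e$ matrix $\Psi_{v,e}$ to each edge $e$ and each of its two endpoints $v$. A \emph{subrepresentation} $C$ assigns a subspace $C_i$ of $r_i$-dimensional space to each vertex or edge $i$, with $\Psi_{v,e}C_e\subseteq C_v$. Its dimension vector is $(\dim C_i)_i$. The finite set $\Lambda$ consists of the dimension vectors that occur in every complex representation.
\end{defi}

The set $\Lambda=\Lambda(r)$ can be computed by an integer recursion. By \cite[Theorems 3.3 and 5.4]{Sc}, a vector $0\le\beta\le r$ lies in $\Lambda(r)$ if and only if $\langle\beta',r-\beta\rangle\ge0$ for all $\beta'\in\Lambda(\beta)$. Here $\langle a,b\rangle=\sum_ia_ib_i-\sum_e\sum_{v\in e}a_eb_v$.

A channel $\xi$ defines a representation $\Psi^\xi$. It has the matrix $\Gamma_e$ at the head of $e$ and $-\iota_e$ at the tail, where $\iota_e$ is the inclusion of the last $r_e$ coordinates. Let $\Psi_{\cT}$ be the block matrix whose rows and columns are the vertices and edges of a tree $\cT$. Let $(\mathbf x,0)$ have $\mathbf x_k$ at user $k$ and zero at the nodes. Solving from the leaves to the root shows that
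\begin{equation}\label{kernel}
\text{the noiseless output of $\cT$ at input $\mathbf x$ is zero}\iff(\mathbf x,0)\in\operatorname{im}\Psi^\xi_{\cT}.
\end{equation}

Conversely, every $\Psi$ in a dense Zariski-open set comes from a channel. For an edge $e$ leaving user $k$, put $g_e=-\Psi_{k,e}$. For a non-root node $v$, let $g_v^{-1}$ consist of the first $N_v$ unit columns followed by $-\Psi_{v,e(v)}$. Let all other $g_i$ be identities. The change of bases $\Psi_{v,e}\mapsto g_v\Psi_{v,e}g_e^{-1}$ is trivial at the users, and it turns $\Psi$ into $\Psi^\xi$ for some $\xi=\xi(\Psi)$. The $g_i$ depend only on the matrices at the tails. Hence $\xi(\Psi)$ is algebraically independent if the entries of $\Psi$ are.

For $\beta\notin\Lambda$, the representations that have a subrepresentation of dimension $\beta$ form a proper Zariski-closed set, since Grassmannians are projective. This set is defined over $\mathbb Q$ and is invariant under changes of bases. So a representation with algebraically independent entries has only dimension vectors in $\Lambda$. By the previous paragraph, there is also a nonzero integer polynomial $\Pi$ such that
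\begin{equation}\label{Pi}
\Pi(\xi)\ne0\ \Longrightarrow\ \text{every subrepresentation of $\Psi^\xi$ has its dimension vector in $\Lambda$.}
\end{equation}

\section{Secure DoF of the Tree-Structured Multiple-Access-Channel}
We first state the region. We then construct a linear code for a suitable set of parallel channels, and finally implement this code on the given constant channel.

\subsection{The S-DoF Region}
Let $\cD$ be the set of vectors $d$ for which there are $c\in\operatorname{conv}\Lambda$ and numbers $\varphi_e$ satisfying the following conditions, where $\bar c=r-c$. In the tree $\cT_0$, for all users $k$, edges $e$ and nodes $v$,
\begin{equation}\label{R}
d_k=\varphi_{e_k}=c_k-c_{e_k},\qquad 0\le\varphi_e\le\bar c_e,\qquad \sum_{e\to v}\varphi_e-\varphi_{e(v)}\le\bar c_v-\bar c_{e(v)}.
\end{equation}
In each tree $\cT_j$ with $j\ge1$,
\begin{equation}\label{E}
c_e=c_k\text{ and }\varphi_e\le c_{e_k}\text{ if $e$ leaves user $k$},\qquad 0\le\varphi_e\le c_e,\qquad \sum_{e\to v}\varphi_e-\varphi_{e(v)}\ge c_v-c_{e(v)}.
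\end{equation}
The set $\cD$ is a rational polytope that depends only on the trees and their widths.

Here $c_k$ is the total dimension of the signal of user $k$, and $c_{e_k}$ is the part spent on jamming. In (\ref{R}), the messages flow along the receiver's tree, and each array absorbs at most the room left by the jamming. In (\ref{E}), the jamming flows along an eavesdropper's tree, and each array must absorb as much jamming as it observes signal.

\begin{thm}\label{main}
There is a constant $\gamma$, depending only on the trees and their widths, such that the following hold for every $\xi\in\mathbb R^q$.
\begin{enumerate}
\item For every $d\in\cD$, the vector with entries $[d_k-\gamma/\ell(\xi)]^+$ belongs to $\cS(\xi)$, even under strong secrecy.
\item If $\ell(\xi)>\gamma$, then $\cS(\xi)\subseteq\cD$.
\end{enumerate}
In particular, $\cS(\xi)=\cD$ for every algebraically independent $\xi$.
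\end{thm}

Here $[a]^+=\max\{a,0\}$. Part 1 is proved in the rest of this section, and part 2 in Appendix A.

\begin{rem}
Each condition $\ell(\xi)>\ell$ excludes the zeros of finitely many polynomials. So $\cS(\xi)$ is within Hausdorff distance $\epsilon$ of $\cD$ outside one algebraic hypersurface depending on $\epsilon$. It also follows that $\cS$ is continuous at every algebraically independent point, whereas the achievable S-DoF of \cite{BMK} was observed there to be discontinuous in the gains.
\end{rem}

\subsection{A Linear Code for Parallel Channels}
A \emph{chain} is a sequence of subspaces $C(0)\supseteq\dots\supseteq C(T-1)$ of a vector space, with $C(T)=0$. For each chain, fix a basis of the whole space that contains a basis of every $C(t)$. The \emph{length} of a basis vector is the number of $t$ for which it lies in $C(t)$. Define
\[
\cP(C)=\Big\{\sum_{t<T}\mathbf a_t\zeta^t:\ \mathbf a_t\in C(t)\Big\}.
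\]
In the chosen basis, a coordinate of length $a$ ranges over the space $\cP_a$ of polynomials of degree less than $a$.

A polynomial matrix from a chain $C$ to a chain $C'$ is \emph{admissible} if its entry from a coordinate of length $b$ to one of length $a$ has degree at most $a-b$. The entry is zero when $a<b$. Such a matrix maps $\cP(C)$ into $\cP(C')$. A constant matrix that maps each $C(t)$ into $C'(t)$ is admissible.

The dual chain is $C^*(t)=C(T-1-t)^\perp$ for $0\le t<T$. We give it the dual basis, in which a length $a$ becomes $T-a$. Thus a matrix is admissible exactly when its transpose is admissible for the dual chains. In characteristic zero, identify a polynomial of degree less than $T$ with its values at $\tau=1,\dots,T$. Use the pairing $\sum_\tau\lambda_\tau\mathbf f(\tau)^{\mathsf T}\mathbf g(\tau)$, where $\lambda_\tau=\prod_{\tau'\ne\tau}(\tau-\tau')^{-1}$. Since $\sum_\tau\lambda_\tau\tau^i=0$ for $0\le i\le T-2$, a dimension count gives
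\begin{equation}\label{dual}
\cP(C)^\perp=\cP(C^*).
\end{equation}

Call a block matrix with prescribed zero blocks \emph{general} if each submatrix made of whole blocks has the largest rank allowed by those zero blocks. A representation is such a block matrix, with vertices as rows and edges as columns.

\begin{lem}\label{chain}
Let $\Psi$ be a complex representation with algebraically independent entries, and let $c\in\operatorname{conv}\Lambda$ be rational. There are subrepresentations $C(0)\supseteq\dots\supseteq C(T-1)$, defined over $\mathbb Q(\Psi)$, whose average dimension vector is $c$. They can be chosen so that, for each $t$, the restriction of $\Psi$ to $C(t)$ and the restriction of $\Psi^{\mathsf T}$ to $C(t)^\perp$ are general.
\end{lem}

\begin{lem}\label{onto}
Consider a bipartite graph of row blocks $i$ and column blocks $j$, each carrying a chain over a field of characteristic zero. Let $\Phi$ be a constant block matrix, with prescribed zeros at the nonadjacent pairs, such that $\Phi_{ij}C_j(t)\subseteq C_i(t)$. Assume that its restriction to level $t$ is general for every $t$. Assume also that every set $I$ of row blocks, with neighborhood $\mathcal N(I)$, satisfies
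\begin{equation}\label{hall}
\sum_{i\in I}\dim\cP(C_i)\le\sum_{j\in\mathcal N(I)}\dim\cP(C_j).
\end{equation}
Then the admissible block matrix with the same prescribed zeros and indeterminate coefficients maps $\bigoplus_j\cP(C_j)$ onto $\bigoplus_i\cP(C_i)$.
\end{lem}

These lemmas are proved in Appendices B and C. They give the following code.

\begin{thm}\label{linear}
Let $d\in\cD$ be rational. There are a rational function field $\F=\mathbb Q(\omega)$, vectors $\xi_1,\dots,\xi_T\in\F^q$, and subspaces $\mathcal U_k\subseteq\mathcal X_k\subseteq\F^{TM_k}$ with the following properties. Each $\xi_\tau$ is algebraically independent over $\mathbb Q$, and
\begin{equation}\label{code}
\dim\mathcal X_k/\mathcal U_k=Td_k,\qquad \mathcal X\cap\ker\bar{\mathbf H}\subseteq\mathcal U,\qquad \bar{\mathbf G}_j\mathcal X=\bar{\mathbf G}_j\mathcal U\quad(1\le j\le J).
\end{equation}
Here $\mathcal X=\bigoplus_k\mathcal X_k$ and $\mathcal U=\bigoplus_k\mathcal U_k$. The matrices $\bar{\mathbf H}$ and $\bar{\mathbf G}_j$ describe $T$ slots in which slot $\tau$ has the channel $\xi_\tau$.
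\end{thm}

\begin{IEEEproof}
Choose rational $c$ and $\varphi$ satisfying (\ref{R}) and (\ref{E}), and take $\Psi$ and $C(t)$ from Lemma \ref{chain}. Let $\Psi_{v,e}(\zeta)$ be the admissible matrix from $C_e$ to $C_v$ whose coefficients are new indeterminates. Let $\omega$ consist of these indeterminates and the entries of $\Psi$.

One specialization of the new indeterminates makes $\Psi(\zeta)$ equal to the constant $\Psi$. A polynomial relation over $\mathbb Q$ among the entries of $\Psi(\tau)$ would therefore hold for $\Psi$, so there is none. Hence $\xi_\tau=\xi(\Psi(\tau))$ is defined and algebraically independent. Put
\[
\mathcal X_k=\cP(C_k),\qquad \mathcal U_k=\Psi_{k,e_k}(\zeta)\,\cP(C_{e_k}).
\]
Each $\Psi_{k,e_k}(\tau)$ is invertible, so $\dim\mathcal X_k/\mathcal U_k=T(c_k-c_{e_k})=Td_k$.

\emph{Secrecy.} Take the vertices of $\cT_j$ as rows. Take its edges, together with $e_1,\dots,e_K$, as columns. Let each edge $e$ of $\cT_j$ give $\varphi_e$ to its head and $c_e-\varphi_e$ to its tail, and let $e_k$ give $c_{e_k}$ to user $k$. By (\ref{E}), every vertex $v$ receives at least $c_v$. This implies (\ref{hall}). By Lemma \ref{onto}, for each $\mathbf x\in\mathcal X$ there are $\mathbf u\in\mathcal U$ and a polynomial vector $\mathbf s$ with
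\[
(\mathbf x-\mathbf u,0)=\Psi_{\cT_j}(\zeta)\,\mathbf s.
\]
By (\ref{kernel}), applied in each slot, $\bar{\mathbf G}_j\mathbf x=\bar{\mathbf G}_j\mathbf u$.

\emph{Decodability.} Take the edges of $\cT_0$ as rows and its vertices as columns, with the dual chains and transposed matrices. Let each edge $e$ draw $\varphi_e$ from its head and $\bar c_e-\varphi_e$ from its tail. By (\ref{R}), at most $\bar c_v$ is drawn from each vertex $v$. This implies (\ref{hall}), so $\Psi_{\cT_0}(\zeta)^{\mathsf T}$ maps $\bigoplus_v\cP(C_v^*)$ onto $\bigoplus_e\cP(C_e^*)$.

Now let $\mathbf x\in\mathcal X\cap\ker\bar{\mathbf H}$. By (\ref{kernel}), there are vectors $\mathbf s(\tau)$ with $(\mathbf x(\tau),0)=\Psi_{\cT_0}(\tau)\mathbf s(\tau)$. By (\ref{dual}), the left side is orthogonal to $\bigoplus_v\cP(C_v^*)$. So $\mathbf s$ is orthogonal to $\bigoplus_e\cP(C_e^*)$, which means that $\mathbf s_e\in\cP(C_e)$ for every $e$. Hence $\mathbf x_k=\Psi_{k,e_k}(\zeta)\mathbf s_{e_k}\in\mathcal U_k$.
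\end{IEEEproof}

\subsection{Arbitrary Constant Gains: Multiple-Layer Coding}
We use the following consequence of \cite[Theorem 1.8]{Ho}. It is stated in terms of information dimension in \cite[Theorem 2]{SB}.

\begin{thm}[Hochman]\label{hoch}
Let $a_0,a_1,\dots$ be i.i.d.\ with values in a finite subset of $\mathbb R$. For almost every real $Q$ with $\log Q>H(a_0)$,
\[
H\Big(\Big\lfloor\sum_{l<m}Q^la_l\Big\rfloor\Big)=mH(a_0)-o(m)\qquad(m\to\infty).
\]
\end{thm}

We now prove part 1 of Theorem \ref{main}. By time sharing, it suffices to treat each of the finitely many vertices $d$ of $\cD$. Fix one, together with its code from Theorem \ref{linear}. Write the elements of $\mathcal X$ as $\mathbf{Av}+\mathbf{Bu}$. Here $\mathbf A$ and $\mathbf B$ are block diagonal across the users, the columns of $\mathbf B$ span $\mathcal U$, and $\mathbf v_k$ has $Td_k$ entries. By (\ref{code}), there are matrices $\mathbf L$ and $\mathbf S_j$ over $\F$ with
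\begin{equation}\label{ident}
\mathbf L\bar{\mathbf H}\mathbf A=\mathbf I,\qquad \mathbf L\bar{\mathbf H}\mathbf B=0,\qquad \bar{\mathbf G}_j\mathbf A=\bar{\mathbf G}_j\mathbf B\mathbf S_j.
\end{equation}
All these matrices and all $\xi_\tau$ have entries in $\mathbb Z[\omega,1/\Delta]$ for some nonzero integer polynomial $\Delta$.

The entries of $\mathbf H$ and $\mathbf G_j$ are polynomials in $\xi$ with nonnegative integer coefficients. Let $h$ bound their degrees, and let the integer $\kappa\ge2$ bound the sum of all coefficients in any row. Fix a large integer $\ell<\ell(\xi)$. If $\ell(\xi)$ is too small for this, the claim is trivial once $\gamma$ is large. Choose a prime $p$ with $2^{\ell-2}\le\kappa p\le2^\ell$, and put
\[
D=\ell-h,\qquad \mu=\binom{D+q}{q},\qquad \mu'=\binom{\ell+q}{q}.
\]

\subsubsection{Choice of Evaluation Points}
We claim that there are points $\omega^{(1)},\dots,\omega^{(\mu)}$ over $\F_p$, with $\Delta(\omega^{(i)})\ne0$, that have the following property. For each $\tau$, evaluation at the $\mu$ points $\xi_\tau(\omega^{(i)})$ is a bijection from the polynomials of degree at most $D$ over $\F_p$ to $\F_p^\mu$.

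Since $\xi_\tau$ is algebraically independent, its Jacobian has a nonzero $q\times q$ minor. For large $p$, these minors and $\Delta$ stay nonzero modulo $p$. So each $\xi_\tau$ stays algebraically independent over $\F_p$. Suppose that fewer than $\mu$ points have been chosen. For each $\tau$, take a nonzero polynomial $f_\tau$ of degree at most $D$ that vanishes at their images under $\xi_\tau$. Clear the denominators in $\prod_\tau f_\tau(\xi_\tau(\omega))$ and multiply by $\Delta$. This gives a nonzero polynomial of degree $O(D)$. As $p$ exceeds this degree for large $\ell$, the polynomial is nonzero at some point over $\F_p$. Adding that point raises the rank of all $T$ evaluation maps. The claim follows.

Each $\omega^{(i)}$ gives a copy of the code over $\F_p$ that satisfies (\ref{ident}).

\subsubsection{Encoding}
In one layer, the users draw independent uniform vectors $\mathbf v$ and $\mathbf u$ over $\F_p$ for each of the $\mu$ copies. For each slot $\tau$ and each transmit antenna, the copies prescribe $\mu$ symbols. The user interpolates these at the points $\xi_\tau(\omega^{(i)})$ by a polynomial $F$ of degree at most $D$, and lifts its coefficients to $\{0,\dots,p-1\}$. With $m$ independent layers, the antenna sends
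\[
\sum_{l<m}Q^lF^{(l)}(\xi).
\]
The base $Q\in[2(\kappa p)^{\mu'},3(\kappa p)^{\mu'}]$ is fixed below. Every input meets the power constraint for some $m=\frac{\log P}{2\log Q}-O(1)$. Let $V_k$ collect the vectors $\mathbf v_k$ of all copies and layers. Then $H(V_k)=m\mu Td_k\log p$.

\subsubsection{Decoding}
In each slot, every antenna of every observer receives $\sum_lQ^l\tilde F^{(l)}(\xi)$ plus noise. The $\tilde F^{(l)}$ are i.i.d.\ integer polynomials of degree at most $\ell$ with coefficients in $[0,\kappa p)$. Since $\ell<\ell(\xi)$, distinct polynomials of this kind have distinct values at $\xi$. Their entropy is less than $\log Q$.

Choose $Q$ so that Theorem \ref{hoch} applies to every slot and antenna of the receiver. Given a noisy output, the integer part of the noiseless output has bounded entropy. So the receiver's polynomials have conditional entropy $o(m)$ given its outputs $Y$ in the $T$ slots. Reducing them modulo $p$ and evaluating at $\xi_\tau(\omega^{(i)})$ gives the output of copy $i$. By (\ref{ident}),
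\begin{equation}\label{rel}
H(V_k\mid Y)=o(m).
\end{equation}

\subsubsection{Equivocation Calculation}
Give eavesdropper $j$ all its polynomials $\tilde F^{(l)}$. Let $Z'$ be their values modulo $p$ at the points $\xi_\tau(\omega^{(i)})$. In each copy these values form the vector $\bar{\mathbf G}_j\mathbf B(\mathbf S_j\mathbf v+\mathbf u)$. Since $\mathbf u$ is uniform, $Z'$ is independent of $(V_1,\dots,V_K)$.

Each polynomial is determined by its $\mu$ values, by $\mu'-\mu$ further elements of $\F_p$, and by the $\mu'$ quotients of its coefficients by $p$. Call these additional data $Z''$. If no eavesdropper has more than $E$ antennas, then $Z''$ takes at most $2^{mT\delta}$ values, where
\[
\delta=E\big[(\mu'-\mu)\log p+\mu'\log\kappa\big].
\]

\subsubsection{Outer Code and Error Probability}
We remove the remaining errors and leakage by binning, as in \cite{YAG}. Use $n$ independent blocks of $T$ slots. User $k$ applies a uniformly random surjective $\F_p$-linear map $V_k^n\mapsto(\Sigma_k,W_k)$. Up to rounding, $\Sigma_k$ has $n(H(V_k|Y)+1)$ bits, and the pair has $n(H(V_k)-mT\delta-1)$ bits. A user for which this leaves no room for $W_k$ sends a uniform $V_k^n$ and no message.

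By Slepian--Wolf coding \cite{SW}, the receiver recovers $V_k^n$ from $(Y^n,\Sigma_k)$ with vanishing average error probability. We also use the leftover hash lemma \cite{DORS}. It says that if $V$ is uniform on $2^a$ values and independent of $Z'$, and $Z''$ takes at most $2^b$ values, then a universal hash of $V$ to $c$ bits is within $2^{(b+c-a)/2}$ in total variation of a uniform variable independent of $Z'$, $Z''$ and the hash function. Apply it with the other users' sequences added to $Z'$. The distance is $O(2^{-n/2})$, so the corresponding mutual information tends to zero. By the chain rule, the information that each eavesdropper has about $(\Sigma,W)$ tends to zero on average over the maps.

We can therefore fix the maps and a value of $\Sigma$ for which the error probability and all $J$ unnormalized leakages tend to zero. Given this value, the $W_k$ are independent and uniform. User $k$ encodes $W_k$ by drawing $V_k^n$ uniformly from the preimage of $(\Sigma_k,W_k)$. This is a code with strong secrecy.

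\subsubsection{S-DoF Calculation}
By (\ref{rel}), user $k$ has rate at least $m(\mu d_k\log p-\delta)-o(m)$. Its S-DoF is thus at least
\[
\frac{\mu d_k\log p-\delta}{\log Q}=d_k-O(1/\ell),
\]
because $\mu/\mu'=1-O(1/\ell)$, $\log p=\ell-O(1)$ and $\log Q=\mu'\log(\kappa p)+O(1)$. The constants in this estimate do not depend on $\xi$. Take $\ell=\ell(\xi)-1$, or let $\ell\to\infty$ if $\ell(\xi)=\infty$. This proves part 1 of Theorem \ref{main}.

\section{Total Secure DoF of Some Structured Channels}
Throughout this section, $\xi$ is algebraically independent.

\subsection{Low-Rank Links to the Eavesdroppers}
Call a pair of positive integers $(a,b)$ \emph{balanced} if $b\le Ka$ and either $a$ divides $b$ or $b(Ka-b)\ge Ka^2$.

\begin{coro}\label{low}
Let each user have $M$ antennas, and let $\cT_0$ be a star with $N$ antennas. Let each of $J\ge1$ eavesdroppers have $E$ antennas at its root, which each user reaches through its own node of width $s\le M$ without antennas. Assume that $(M,N)$ and $(s,E)$ are balanced, and that $Js\le M$ or $s$ divides $M$. With $L=KM$ and $S=K\min\{M,Js\}$,
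\[
\eta=\min\Big\{N,\ \frac{NS(L-E)}{NE+L(S-E)}\Big\}.
\]
\end{coro}

\begin{IEEEproof}
Let $(a,b)$ be balanced. Suppose that $K$ generic $b\times a$ matrices map subspaces of dimensions $a_1,\dots,a_K$ into one subspace of dimension $y$. Put $\theta=\sum_ka_k/(Ka)$. We claim that $y\ge b\theta$. If $a$ divides $b$, any $b/a$ of the matrices together form an invertible matrix, and averaging over these choices proves the claim. Otherwise, the subspaces must have at least as many parameters as the number of conditions that they impose on the matrices. This gives
\[
(Ka\theta-y)(b-y)\le\sum_ka_k(a-a_k)\le Ka^2\theta(1-\theta).
\]
If $y<b\theta$, the left side exceeds $b(Ka-b)\theta(1-\theta)$, which is a contradiction.

For $d\in\cD$, put $x=\sum_kc_k$ and $u=\sum_kc_{e_k}$, so that $\sum_kd_k=x-u$. The claim and (\ref{R}) give $x-u\le N(1-u/L)$. Fix an eavesdropper, and let $v$ range over its $K$ inner nodes. Summing (\ref{E}) and using the claim gives
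\[
u\ge\sum_v(c_v-c_{e(v)})+\frac{E}{Ks}\sum_vc_{e(v)}\ge\frac{E}{Ks}\sum_vc_v.
\]
The maps from one user to its inner nodes in $S/(Ks)$ of the trees have a common kernel of dimension $(L-S)/K$. Hence $x\le L-S+Su/E$. Eliminating $u$ gives the upper bound.

For achievability, use three subrepresentations. The first is the whole representation. The second is zero on the edges and root of $\cT_0$, and full elsewhere. The third is the common kernel at each user and on its edges toward the eavesdroppers, and zero elsewhere. If $N\le L-S$, mixing the third with the zero subrepresentation gives the total $N$. Otherwise, give the three the weights $\theta_1$, $\theta_2-\theta_1$ and $1-\theta_2$, where
\[
\theta_2=\frac{L(N-L+S)}{NE+L(S-E)}\le1,\qquad \theta_1=\frac EL\,\theta_2.
\]
Then (\ref{E}) holds with $\varphi_e=\theta_1M$ on every edge. The total is $L-S+\theta_2(S-E)=N(1-\theta_1)$. So (\ref{R}) holds, and the total is the stated value.
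\end{IEEEproof}

For example, let $K=3$, $M=2$, $N=4$ and $E=2$, with links of rank one to the eavesdroppers. Then $\eta=24/7$ for one eavesdropper and $\eta=3$ for two or more. The case $M=N=s=E=1$ gives the value of \cite{XU1}. The case $K=2$, $J=1$, $M=N$ and $s=E$ gives the value of \cite{MU} for $E\le N$.

\subsection{A Shared Keyhole and a Local Antenna}
\begin{coro}
Let the users and the receiver have one antenna each, with $\cT_0$ a star. Let one eavesdropper have $E$ antennas in total. In its tree, a set $\mathcal F$ of $f\ge1$ users is joined to a node $v$, while $v$ and the other users are joined to the root. Then
\[
\eta=1-\frac1{1+(K-E)\rho}
\]
in each of the following cases.
\begin{itemize}
\item[(a)] The node $v$ has width one and no antenna, $1\le E\le K-f+1$, and $\rho=\max\{f,K/E\}$.
\item[(b)] The node $v$ has width $f$ and one antenna, $2\le E\le K$, and $\rho=\max\{\frac{K-f}{E-1},K/E\}$.
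\end{itemize}
\end{coro}

\begin{IEEEproof}
A set $\mathcal B$ of $E$ users has independent columns in $\mathbf G_1$ if it has at most one member of $\mathcal F$ in case (a), or at least one in case (b). In the notation of Appendix A, such a set satisfies
\[
\sum_{k\in\mathcal B}c_k\le\sH(\mathbf G_1\mathbf x)=\sH(\mathbf G_1\mathbf x|W)\le\sum_kc_{e_k}.
\]
Also $c_{e_k}\le\sH(\mathbf{Hx}|W)\le1-\sum_id_i$. Hence $\sum_{k\in\mathcal B}d_k\le(K-E)(1-\sum_id_i)$. Choose $\mathcal B$ at random, uniformly given $|\mathcal B\cap\mathcal F|$. If $\rho=K/E$, let this size be $fE/K$, rounded at random so as to preserve its mean. Otherwise let it be one. Each user then lies in $\mathcal B$ with probability at least $1/\rho$, and averaging gives the upper bound.

For achievability, choose a set $\mathcal A$ of users and an integer $b$ with $|\mathcal A|/b=\rho$. Take $(\mathcal K,E)$ if $\rho=K/E$. Otherwise take $(\mathcal F,1)$ in case (a) and $(\mathcal K\setminus\mathcal F,E-1)$ in case (b). Give the weight $u=1/(1+(K-E)\rho)$ to the whole representation. Give the weight $t=(K-E)u/b$ to the subrepresentation that is full along the paths from $\mathcal A$ to the root of $\cT_1$ and zero elsewhere. For the choice $(\mathcal F,1)$, use only the image of $v$ at that root. Give the remaining weight to zero.

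The total is $|\mathcal A|t=1-u$, so (\ref{R}) holds. In $\cT_1$, put $\varphi_e=u$ on the edges leaving the users, and $\varphi_{e(v)}=fu-(c_v-c_{e(v)})$. Since $Eu+bt=Ku$, both node constraints in (\ref{E}) hold with equality. It remains to check that $c_v-c_{e(v)}\le fu\le c_v$. In case (a), $c_v=c_{e(v)}$ equals $Ku/E$ if $\rho=K/E$ and $(K-E+1)u$ otherwise, and is at least $fu$. In case (b), $c_v\ge fu$, while $c_v-c_{e(v)}$ equals $Ku/E\le fu$ if $\rho=K/E$ and $u$ otherwise.
\end{IEEEproof}

\section{Conclusion}
We determined the S-DoF region of the tree-structured MIMO MAC with any number of eavesdroppers, for all algebraically independent parameters. The region is described by one message flow toward the receiver and one jamming flow toward each eavesdropper. For arbitrary real parameters, the same polytope is achievable to within $O(1/\ell(\xi))$. We do not claim that this order is sharp, and the bound gives no information when the parameters satisfy a very simple relation. Propagation graphs with cycles, and scatterers shared by different observers, are not treated here.

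\appendix

\subsection{Proof of the Converse for Theorem \ref{main}}
Take $\gamma$ so large that $\ell(\xi)>\gamma$ implies $\Pi(\xi)\ne0$. Since $\cD$ is closed, it suffices to consider a vector $d$ of the form (\ref{sdof}).

\emph{1) Normalized entropies.} For each integer $P\ge2$, choose a code whose rates are within $1/P$ of $R_k(P)$, and whose error probability and leakages are at most $1/P$. Let $n$ be its length. Fix a free ultrafilter on these integers. Let $\sH$ and $\sI$ be the limits along it of entropy and mutual information divided by $\frac n2\log P$. Inside $\sH$ and $\sI$, a fixed linear function of $\mathbf x$ stands for its entrywise integer parts over the block. All Shannon inequalities hold, and $\sH(W_k)=d_k$. We use three facts.
\begin{itemize}
\item If one linear function is a linear function of another, its conditional $\sH$ given the other is zero. Indeed, only boundedly many values are possible in each slot. In particular, the class $\mathbf s\bmod A$ of a signal modulo a subspace has a well-defined meaning inside $\sH$.
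\item A linear function of rank $a$ has $\sH\le a$, by the power constraint.
\item We have $\sH(W|\mathbf{Hx})=0$ and $\sI(W;\mathbf G_j\mathbf x)=0$. These follow from Fano's inequality and secrecy, since $I(\mathbf x^n;\mathbf y^n\mid\lfloor\mathbf{Hx}^n\rfloor)$ and $H(\lfloor\mathbf G_j\mathbf x^n\rfloor\mid\mathbf z_j^n)$ are $O(n)$ uniformly in $P$.
\end{itemize}

For a vertex $u$ of a tree, let $O_u$ be the list of all $\mathbf o_v$ in the subtree rooted at $u$. It is empty if $u$ is a user. For a node $v$, let $O_v^-$ be $O_v$ without $\mathbf o_v$. Attach to each vertex or edge $i$ a signal $\sigma_i$ and side information $\Omega_i$:
\[
(\sigma_k,\Omega_k)=(\mathbf x_k,\emptyset),\qquad(\sigma_v,\Omega_v)=(\mathbf w_v,O_v^-),\qquad(\sigma_e,\Omega_e)=(\mathbf s_e,O_u)\ \text{ if $e$ leaves $u$}.
\]
For the nodes and edges of $\cT_0$, add $W$ to $\Omega_i$. For subspaces $A\subseteq\mathbb R^{r_i}$, define
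\[
f_i(A)=\sH(\sigma_i\mid\sigma_i\bmod A,\ \Omega_i),\qquad c_i=f_i(\mathbb R^{r_i}).
\]
The function $f_i$ is increasing, and $0\le f_i(A)\le\dim A$. Submodularity of entropy gives $f_i(A+B)+f_i(A\cap B)\ge f_i(A)+f_i(B)$.

\emph{2) Filtrations.} For $\theta\in[0,1]$, the function $f_i(A)-\theta\dim A$ has a largest maximizer $C_i(\theta)$. To see this, let $\psi(\theta)$ be its supremum, and let $a$ be the largest dimension in which the supremum is approached. Choose $\epsilon>0$ so that all subspaces of larger dimension have value below $\psi(\theta)-2\epsilon$. Let $A$ have dimension $a$, and let $A$ and $B$ have values above $\psi(\theta)-\epsilon$. Then $A+B$ has value above $\psi(\theta)-2\epsilon$, so $B\subseteq A$. Thus $A$ is the only such subspace of dimension $a$. It attains the supremum and contains every maximizer.

The function $\psi$ is convex and piecewise linear, with slope $-\dim C_i(\theta)$ away from its corners. Since $\psi(0)=c_i$ and $\psi(1)=0$,
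\begin{equation}\label{int}
c_i=\int_0^1\dim C_i(\theta)\,d\theta.
\end{equation}

\emph{3) Each $C(\theta)$ is a subrepresentation.} Let $v$ be an endpoint of $e$. Put $\Gamma=\Gamma_e$ if $v$ is the head, and $\Gamma=\iota_e$ if it is the tail. Let $\mathbf x'$ be the inputs of the users that are not below $e$. Given $\Omega_e$, these are independent of the inputs below $e$. Moreover, $(\Omega_e,\mathbf x')$ determines both $\Omega_v$ and $\sigma_v-\Gamma\sigma_e$. For $A=C_v(\theta)$ and $B=C_e(\theta)$, we obtain
\begin{align*}
f_v(A+\Gamma B)-f_v(A)&=\sH(\sigma_v\bmod A\mid\sigma_v\bmod(A+\Gamma B),\ \Omega_v)\\
&\stackrel{(a)}{\ge}\sH(\sigma_v\bmod A\mid\sigma_e\bmod B,\ \Omega_e,\ \mathbf x')\\
&\stackrel{(b)}{=}\sH(\sigma_e\bmod\Gamma^{-1}A\mid\sigma_e\bmod B,\ \Omega_e)\\
&=f_e(B)-f_e(B\cap\Gamma^{-1}A)\\
&\stackrel{(c)}{\ge}\theta\,[\dim(A+\Gamma B)-\dim A],
\end{align*}
where $(a)$ adds conditioning, $(b)$ uses independence, and $(c)$ holds because $B$ is a maximizer. So $A+\Gamma B$ is a maximizer at $v$, and $\Gamma B\subseteq A$. By (\ref{Pi}) and (\ref{int}), $c\in\operatorname{conv}\Lambda$.

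\emph{4) The receiver's constraints.} For an edge $e$ of $\cT_0$ leaving $u$, put $\varphi_e=\sI(W;\mathbf s_e|O_u)$. Then $0\le\varphi_e\le r_e-c_e$. The pair $(O_u,\mathbf s_e)$ depends only on the users below $u$. Together with the independent inputs of the other users, it determines $\mathbf{Hx}$ and hence $W$. Therefore
\[
\sI(W;O_u)+\varphi_e=\sum_{k\text{ below }u}d_k,
\]
and this also holds at the root with $\varphi_e=0$. For $u=k$ it gives $d_k=\varphi_{e_k}=c_k-c_{e_k}$. For a node $v$, independence shows that $\sI(W;O_v^-)$ is the sum of $\sI(W;O_u)$ over the children $u$ of $v$. Hence
\[
\sum_{e\to v}\varphi_e-\varphi_{e(v)}=\sI(W;\mathbf o_v|O_v^-)\le N_v-\sH(\mathbf o_v|O_v^-,W)=N_v-(c_v-c_{e(v)}).
\]
This proves (\ref{R}).

\emph{5) The eavesdroppers' constraints.} For an edge $e$ of $\cT_j$ leaving $u$, put $\varphi_e=\sH(\mathbf s_e|O_u,W)$. Then $0\le\varphi_e\le c_e$. If $u=k$, then $c_e=c_k$ and $\varphi_e=c_{e_k}$. For a node $v$, secrecy gives
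\[
c_v-c_{e(v)}=\sH(\mathbf o_v|O_v^-)=\sH(\mathbf o_v|O_v^-,W)=\sH(\mathbf w_v|O_v^-,W)-\varphi_{e(v)}\le\sum_{e\to v}\varphi_e-\varphi_{e(v)}.
\]
This proves (\ref{E}), so $d\in\cD$.

\subsection{Proof of Lemma \ref{chain}}
We use uncrossing. A related uniqueness property holds at the vertices of polytopes of subrepresentations \cite{Fe}.

The probability distributions on $\Lambda$ with mean $c$ form a rational polytope. Choose a rational point of it that maximizes the mean of $(\sum_i\beta_i)^2$. Let $C$ and $C'$ be any complex subrepresentations of $\Psi$ whose dimension vectors lie in the support. These two vectors may coincide. Suppose that neither of $C,C'$ contains the other. Move a small equal mass from their dimension vectors to those of $C\cap C'$ and $C+C'$, which also lie in $\Lambda$. This preserves the mean and strictly increases the objective, a contradiction.

Thus each $\beta$ in the support belongs to exactly one subrepresentation, and these subrepresentations are nested. Repeating them in proportion to their probabilities gives the chain. By uniqueness, each is fixed by every automorphism of $\mathbb C$ over $\mathbb Q(\Psi)$. So its reduced echelon bases have entries in $\mathbb Q(\Psi)$.

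Fix such a $\beta$. The pairs consisting of a representation and a subrepresentation of dimension $\beta$ form a vector bundle over a product of Grassmannians. This is an irreducible variety, and it projects onto the space of representations because $\beta\in\Lambda$. The pairs for which both restrictions in the lemma are general form an open subset defined over $\mathbb Q$. It is nonempty, since the maps induced on the subspaces and on the quotients can be prescribed freely. Its projection is a dense constructible set defined over $\mathbb Q$, and so contains $\Psi$. By uniqueness, the subrepresentation in the chain has the required property.

\subsection{Proof of Lemma \ref{onto}}
We begin with a scalar statement. The transversality argument in its proof is classical; compare \cite{EH}.

\begin{lem}\label{scalar}
Consider a bipartite graph whose rows have lengths $a_i\ge1$ and whose columns have lengths $b_j\ge1$, with $b_j\le a_i$ on every edge. Suppose that each set of rows has total length at most that of its neighborhood. Then there are complex polynomials $m_{ij}$ of degree at most $a_i-b_j$, zero off the edges, such that $(m_{ij})$ maps $\bigoplus_j\cP_{b_j}$ onto $\bigoplus_i\cP_{a_i}$.
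\end{lem}

\begin{IEEEproof}
Identify $\cP_a$ with the binary forms of degree $a-1$. The group $\mathrm{GL}_2(\mathbb C)$ acts by substitution, and this action respects products. For any subspaces $A,B\subseteq\cP_a$, some $g\in\mathrm{GL}_2(\mathbb C)$ satisfies
\begin{equation}\label{trans}
\dim(gA+B)=\min\{a,\dim A+\dim B\}.
\end{equation}
Indeed, at a point where its Wronskian is nonzero, $A$ has a basis with vanishing orders $0,\dots,\dim A-1$. Move that point to zero and rescale the variable. This shows that translates of $A$ approach the span of the lowest $\dim A$ monomials. Likewise, translates of $B$ approach the span of the highest $\dim B$ monomials. These two spans satisfy (\ref{trans}), and rank is lower semicontinuous.

By Hall's theorem, there are nonnegative integer flows $f_{ij}$ on the edges, with row sums $a_i$ and column sums at most $b_j$. By shifting flow around cycles, we may assume that their support is a forest. Set $m_{ij}=0$ off this forest, and root each component that contains a row at a row. Let $f$ denote the flow between a vertex and its parent, with $f=0$ at a root. Working upward, we choose the polynomials so that the linear system of each subtree has the following property.
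\begin{itemize}
\item If the top is a row $i$, the other rows can be given arbitrary values. The space $A_i\subseteq\cP_{a_i}$ of values attainable in row $i$ while the other rows vanish has codimension at most $f$.
\item If the top is a column $j$, the system is onto. The projection $B_j\subseteq\cP_{b_j}$ of its kernel has dimension at least $f$.
\end{itemize}
These properties are preserved when one $g$ acts on a whole subtree.

At a row $i$, start from $A_i=0$ and attach the children one at a time. For a child $j$, take any $m_{ij}\ne0$. Then $A_i$ becomes $A_i+m_{ij}B_j$. By acting on $m_{ij}$ and the child's subtree, we make this sum as large as in (\ref{trans}). At the end, $\dim A_i\ge a_i-f$.

At a column $j$, start from $B_j=\cP_{b_j}$. Just before a child $i$ is attached, $\dim B_j\ge f_{ij}\ge\operatorname{codim}A_i$. Take any $m_{ij}\ne0$, and act on the child's subtree so that $m_{ij}B_j+A_i=\cP_{a_i}$. The enlarged system is then onto. The new $B_j$ is $\{w\in B_j:m_{ij}w\in A_i\}$, so its dimension drops by at most $f_{ij}$. At the end, $\dim B_j\ge f$.

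At a root we have $f=0$, so the whole system is onto.
\end{IEEEproof}

We now prove Lemma \ref{onto}. Let $\Phi^t$ be the restriction of $\Phi$ to level $t$. Write $n_i(t)=\dim C_i(t)$ for any block $i$, and $n_I(t)=\sum_{i\in I}n_i(t)$. The sum of those lengths in block $i$ that are at most $s$ is
\[
w_i(s)=\sum_{t=1}^st\,[n_i(t-1)-n_i(t)]=\sum_{t=0}^{T-1}[n_i(t)-n_i(\max\{t,s\})].
\]
Give each block a threshold in $\{0,\dots,T\}$, with $s_j\ge s_i$ whenever column $j$ is adjacent to row $i$. We claim that
\begin{equation}\label{thr}
\sum_{\text{rows }i}w_i(s_i)\le\sum_{\text{columns }j}w_j(s_j).
\end{equation}
The proof is by induction on the sum of the thresholds. Let $I_s$ and $J_s$ be the sets of row and column blocks with threshold $s$.

\emph{Case 1: the submatrix $\Phi^s[I_s,J_s]$ is injective for every $s\ge1$.} This includes the case in which all thresholds are zero. The restriction of this submatrix to each level $t\ge s$ is also injective, so $n_{J_s}(t)\le n_{I_s}(t)$ for $t\ge s$. Put $I=\bigcup_{s\ge1}I_s$ and $J'=\bigcup_{s\ge1}J_s$, so that $\mathcal N(I)\subseteq J'$. The left side of (\ref{thr}) minus the right side equals
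\[
\sum_{t<T}[n_I(t)-n_{J'}(t)]-\sum_{s\ge1}\sum_{t<T}\big[n_{I_s}(\max\{t,s\})-n_{J_s}(\max\{t,s\})\big].
\]
The first sum is at most zero by (\ref{hall}), and the double sum is nonnegative.

\emph{Case 2: $\Phi^s[I_s,J_s]$ is not injective for some $s\ge1$.} Then $\Phi^{s-1}[I_s,J_s]$ is not injective either. By Hall's theorem, a general block matrix is injective exactly when each set of column blocks has dimension at most that of its neighborhood. It is surjective exactly when the same holds for rows. So there is a minimal set $J^+\subseteq J_s$ with $n_{J^+}(s-1)>n_{I^+}(s-1)$, where $I^+=\mathcal N(J^+)\cap I_s$.

Let $I^0\subseteq I^+$ be nonempty, and let $J^0$ consist of the blocks of $J^+$ that are not adjacent to $I^0$. This is a proper subset of $J^+$. By minimality, at level $s-1$,
\[
n_{J^0}\le n_{I^+}-n_{I^0}<n_{J^+}-n_{I^0}.
\]
Thus $I^0$ has smaller dimension than its neighborhood in $J^+$. It follows that $\Phi^{s-1}[I^+,J^+]$ is onto. It maps level $s$ into level $s$, so it induces a surjection on the quotients, and
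\begin{equation}\label{gr}
n_{I^+}(s-1)-n_{I^+}(s)\le n_{J^+}(s-1)-n_{J^+}(s).
\end{equation}
Lower the thresholds of $I^+$ and $J^+$ to $s-1$. The condition on adjacent thresholds still holds, since every row of threshold $s$ adjacent to $J^+$ lies in $I^+$. By induction, (\ref{thr}) holds for the new thresholds. Adding $s$ times (\ref{gr}) gives it for the old ones. This proves the claim.

Finally, split the blocks into their coordinates of positive length. Join a row coordinate of length $a$ to a column coordinate of length $b$ if their blocks are adjacent and $b\le a$. Given a set of row coordinates, let $s_i$ be the largest length that it contains in block $i$. Let $s_j$ be the largest $s_i$ among the blocks adjacent to $j$. Empty maxima are zero. The set has total length at most the left side of (\ref{thr}), and its neighborhood has total length equal to the right side. By Lemma \ref{scalar}, some complex admissible matrix is onto. The corresponding maximal minor is therefore a nonzero integer polynomial in the coefficients. Hence the matrix with indeterminate coefficients is onto over any field of characteristic zero.

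\end{document}
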